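# Perfect-Recall Indices on Sparse Data: Approximation and Matching Unique Games Hardness

Claude

*Autonomous unpublished manuscript*

## Abstract

An index maps features to categories, and retrieves for an instance every category to which one of its features is mapped. Suppose that each feature occurs in at most $B\ge3$ instances and each instance has at most $k$ features. We study the problem of minimizing false positives when no false negatives are allowed. We give a randomized algorithm with approximation ratio $O(\Lambda)$, where

$$\Lambda=\min\left\{k,\ \Big(\frac{k}{\ln k}\Big)^{1-\frac1{B-1}}\Big(\frac{\ln k}{B-1}+\ln\Big(1+\frac{B-1}{\ln k}\Big)\Big)\right\}.$$

Given the Unique Games Theorem (a 2026 preprint), a ratio of $\Omega(\Lambda)$ is NP-hard under randomized reductions, for all $B\ge3$ and all sufficiently large $k$. The constants are absolute. Without that theorem, we obtain the same hardness up to a factor $(\ln k)^{1/(B-1)}$ when a false negative budget is part of the input.

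## 1 Introduction

When there are very many categories, it is too slow to apply every classifier to every instance. The *recall systems* of Madani, Greiner, Kempe and Salavatipour [MGKS07] avoid this by first consulting a learned index, which should return the true categories and few others. Their main theorem shows that minimizing the false positives of an index is NP-hard to approximate within $(1-\epsilon)\ln B$, and within $k-1-\epsilon$. Here $B$ bounds the number of instances per feature, and $k$ the number of features per instance.

Each of these bounds leaves the other parameter unrestricted, as do the stronger bounds known for the equivalent Red-Blue Set Cover problem. When both parameters are bounded, the reduction of [MGKS07] cannot give more than $\min\{k,1+\ln B\}$, because it produces ordinary Set Cover instances. This is a constant for $B=3$, and it reaches order $k$ only when $B$ is exponential in $k$.

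In this paper, we determine the joint dependence on $B$ and $k$ for indices without false negatives. Assume the Unique Games Theorem [Ope26] and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Then the best ratio achievable in randomized polynomial time has the following order.

| Range | Best ratio, up to absolute constants |
|---|---|
| $3\le B\le\ln k$ | $k^{1-1/(B-1)}(\ln k)^{1/(B-1)}/B$ |
| $\ln k\le B\le k$ | $k\ln(1+B/\ln k)/\ln k$ |
| $B\ge k$ | $k$ |

Thus the ratio is $\Theta(\sqrt{k\ln k})$ already for $B=3$, and it is linear in $k$ once $B$ is a fixed positive power of $k$. Unlike the reduction of [MGKS07], ours are randomized, and we do not improve the leading constant in $k-1-\epsilon$.

Sec. 2 states the hardness theorem, proves it by two reductions, and then presents and analyzes the algorithm. We compare with earlier work in Sec. 3 and summarize in Sec. 4.

## 2 Indexing Sparse Data

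We use the model of [MGKS07]. A training set $S$ is a finite list of instances $x=\langle F_x,Y_x\rangle$, with features $F_x$ and true categories $Y_x\ne\emptyset$. An index assigns a set $C(f)$ of categories to each feature $f$, and retrieves $\tilde Y_x=\bigcup_{f\in F_x}C(f)$ on $x$. We call $S$ *$(B,k)$-bounded* if every feature occurs in at most $B$ instances and $|F_x|\le k$ for all $x$.

### 2.1 Problem Formulation and Complexity

The *fn-count* of an index is $\sum_x|Y_x\setminus\tilde Y_x|$, and its *fp-count* is $\sum_x|\tilde Y_x\setminus Y_x|$. A $(\theta_-,\theta_+)$-index has fn-count at most $\theta_-$ and fp-count at most $\theta_+$. Given $\theta_-$, let $\theta_+^*$ be the least $\theta_+$ for which such an index exists. Throughout,

$$r=B-1,\quad \ell=\ln k,\quad p=(\ell/k)^{1/r},\quad D=\frac\ell r+\ln\Big(1+\frac r\ell\Big),\quad \Lambda=\min\Big\{k,\frac{kpD}{\ell}\Big\}.$$

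Note that $D\ge1$, since $\ln(1+t)\ge t/(1+t)$.

A *unique game* is a bipartite multigraph with a permutation $\pi$ of $[R]$ on each edge $(u,v)$. A labeling satisfies the edge if $\pi$ maps the label of $u$ to that of $v$. A random $u$ or $v$ always means the left or right end of a uniformly random edge. Let $\mathrm{UG}(\gamma)$ be the statement that for every $\delta>0$ there is an $R$ for which it is NP-hard to distinguish the following cases.

- **Yes.** Under some labeling, a random $u$ is *good* with probability at least $\gamma-\delta$. Good means that at least a $1-\delta$ fraction of its edges are satisfied.
- **No.** Every labeling satisfies at most a $\delta$ fraction of the edges.

Bhangale and Khot [BK22] proved $\mathrm{UG}(1/2)$. By Markov's inequality, $\mathrm{UG}(1)$ follows from the Unique Games Conjecture [Kho02], whose proof is given in the preprint [Ope26].

**Theorem 2.1** *There are absolute constants $c>0$ and $k_0$ such that the following holds for all fixed $B\ge3$ and $k\ge k_0$, on $(B,k)$-bounded training sets with two categories.*

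1. *Given $\mathrm{UG}(1)$, and with $\theta_-=0$, it is NP-hard under randomized reductions to compute a $(0,\theta_+)$-index with $\theta_+\le c\Lambda\,\theta_+^*$.*
2. *Unconditionally, with $\theta_-$ part of the input, it is NP-hard under randomized reductions to compute even a $(\frac54\theta_-,\theta_+)$-index with $\theta_+\le c\Lambda\ell^{-1/r}\,\theta_+^*$.*

It is convenient to use the language of Red-Blue Set Cover [CDKM00]. Call an instance–category pair $(x,y)$ *blue* if $y\in Y_x$, and *red* otherwise. Each possible index edge $(f,y)$ gives the *set* $\{(x,y):f\in F_x\}$. Sets have at most $B$ elements, and each element lies in at most $k$ sets.

A collection $W$ of reds *covers* a blue if some set containing that blue has all its reds in $W$. Taking all sets whose reds lie in $W$ gives an index that retrieves the covered blues and has fp-count at most $|W|$. Conversely, the false positives of an index cover all the blues it retrieves.

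Any red-blue system in which every blue lies in some set can be realized with two categories, as in [MGKS07]. Sets become features and elements become instances, after discarding reds that lie in no set. The blues belong to the first category. All instances belong to the second, which every feature can index at no cost. This preserves $B$ and $k$.

### 2.2 Reductions

For $x\in\{0,1\}^R$, let $\chi_\mu(x)_i=(x_i-\mu)/\sqrt{\mu(1-\mu)}$. Every $F:\{0,1\}^R\to[0,1]$ equals $Q(\chi_\mu(x))$ for a multilinear polynomial $Q(t)=\sum_Ic_I\prod_{i\in I}t_i$ with $\sum_I c_I^2\le1$. Put $\mathrm{Inf}_i(Q)=\sum_{I\ni i}c_I^2$, and let $Q^\sigma$ have coefficients $\sigma^{|I|}c_I$. Then $Q^\sigma(\chi_\mu(x))\in[0,1]$ is the expected value of $F$ after each bit of $x$ is resampled, with bias $\mu$, with probability $1-\sigma$.

On Gaussian space, let $U_\sigma g(z)=\mathbb E\,g(\sigma z+\sqrt{1-\sigma^2}\,z')$, where $z'$ is standard Gaussian. Then $U_\sigma Q=Q^\sigma$. We write $[t]$ for the point of $[0,1]$ nearest to a real $t$. We need two known results.

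**Invariance** ([MOO10]; [IM12, Sec. 3]). Fix a finitely supported random vector in $\mathbb R^m$ whose entries have mean 0 and variance 1. Form $X^1,\dots,X^m\in\mathbb R^R$ coordinatewise from $R$ independent copies of it. Form $Z^1,\dots,Z^m$ likewise from the centered Gaussian with the same covariance. For all $0\le\sigma<1$, $\zeta>0$ and Lipschitz $\Psi:\mathbb R^m\to\mathbb R$, there is a $\tau>0$, independent of $R$, such that

$$\big|\mathbb E\,\Psi(Q^\sigma(X^1),\dots,Q^\sigma(X^m))-\mathbb E\,\Psi(Q^\sigma(Z^1),\dots,Q^\sigma(Z^m))\big|\le\zeta$$

whenever $\sum_I c_I^2\le1$ and $\max_i\mathrm{Inf}_i(Q^\sigma)\le\tau$.

**Reverse hypercontractivity** [Bor82]. If $g:\mathbb R^R\to[0,1]$, $q\ge1$ and $\sigma^2\le1/(4q)$, then $\|U_\sigma g\|_{-q}\ge\|g\|_{1/2}\ge(\mathbb Eg)^2$ under the Gaussian measure.

Below, $c_1$ is a small absolute constant and $k$ is large. After fixing $B$ and $k$, we choose $\zeta$, then $\tau$, then $\delta$, each sufficiently small. There are at most $e^{NH(w)}$ subsets of an $N$-element set with density at most $w\le1/2$, where $H$ is the binary entropy in natural units.

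**The reds.** Both reductions create objects with *types*, and the number of objects of each type is exactly proportional to a stated distribution. All biases are rational constants, so this is possible with a number of objects linear in the size of the game.

There are $N$ reds, of types $(v,x)$, with $v$ random and $x\in\{0,1\}^R$ $\mu$-biased. A *draw at $(u,x)$* picks a random edge $(u,v)$ at $u$, moves each coordinate $i$ of $x$ to position $\pi(i)$, and returns a uniformly random red of the resulting type. For random $u$ and $\mu$-biased $x$, the result is a uniformly random red.

In the Yes case, let $W^*$ consist of the reds of types $(v,x)$ for which $x$ is 1 at the label of $v$. Then $|W^*|=\mu N$. If $u$ is good and $x$ is 1 at the label of $u$, a draw at $(u,x)$ lands in $W^*$ with probability at least $1-\delta$.

For an arbitrary $W$, let $F_u(x)=Q_u(\chi_\mu(x))$ be the probability that a draw at $(u,x)$ lands in $W$. Thus $\mathbb E_u\mathbb E F_u=|W|/N$. Call $u$ *$\sigma$-regular* if all influences of $Q_u^\sigma$ are at most $\tau$. The next lemma is the standard decoding argument of [KKMO07].

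**Lemma 2.2** *Fix $\sigma<1$. In the No case, for every $W$, a random $u$ is $\sigma$-regular with probability at least $1-\zeta$.*

**Proof.** Let $P_v$ be the polynomial of the function giving the fraction of reds of type $(v,x)$ that lie in $W$. Then $Q_u^\sigma$ is an average of the $P_v^\sigma$ with permuted variables. Influences are convex and at most 1. So if $\mathrm{Inf}_i(Q_u^\sigma)>\tau$, at least a $\tau/2$ fraction of the edges at $u$ have $\mathrm{Inf}_{\pi(i)}(P_v^\sigma)\ge\tau/2$.

The influences of $P_v^\sigma$ sum to at most $\max_s s\sigma^{2s}\le1/(1-\sigma)$. Label each irregular $u$ by such an $i$, and each $v$ by a random coordinate of influence at least $\tau/2$, if there is one. If the lemma failed, this would satisfy an expected fraction at least $\zeta\tau^2(1-\sigma)/4>\delta$ of the edges. $\square$

**First construction, for $2\le r\le\ell$.** We use a distribution on $k\times r$ bit matrices that usually has a row of ones, although pairwise correlations do not reveal the rows. Put

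$$h=\lfloor r/2\rfloor,\qquad \Delta=\frac{h(r-h)}{r^2(r-1)}\in\Big[\frac1{4r},\frac hr\Big],\qquad \kappa=\frac1{1+k\Delta}\le\frac{4r}k.$$

With probability $1-\kappa$, one random row is all ones and the other rows are zero. With probability $\kappa$, each row independently has ones in a random $h$-subset of its positions.

Since $(1-\kappa)/k=\kappa\Delta$, every bit has mean $\mu=\kappa(\Delta+h/r)\le3r/k$. Two bits in different rows are both 1 with probability $\kappa h^2/r^2$. For two bits in one row the probability is $\kappa\Delta+\kappa\frac{h(h-1)}{r(r-1)}$, which is the same number. It is at least $\mu^2$, because $\mu\le2\kappa h/r$ and $\kappa\le1/4$. Hence all pairs of bits have the same correlation $\rho\ge0$.

Create $n$ blues and $N=2rn$ reds. A blue has type $(u,(x^{f,i})_{f\le k,\,i\le r})$, where $u$ is random and the strings are formed coordinatewise from $R$ independent matrices. It lies in $k$ sets of its own. The $i$th red of its $f$th set is obtained by resampling each bit of $x^{f,i}$ with probability $1-\sigma=1/(2k)$, and then drawing at $u$ and the resulting string. All these choices are independent.

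**Lemma 2.3** *For large $n$, the following holds with probability at least $0.99$. In the Yes case, $W^*$ covers all but $(1-\gamma+\delta+500r/k)n$ blues. In the No case, no $W$ of density at most $c_1k^{-1/r}$ covers $n/3$ blues, and no $W$ of density at most $c_1p$ covers all blues.*

**Proof.** In the Yes case, consider a random blue at a good $u$. The matrix at the label of $u$ has a row of ones with probability $1-\kappa$. So the blue is uncovered with probability at most $\kappa+r(1-\sigma)+r\delta\le5r/k$. Markov's inequality gives the claim.

In the No case, fix $W$ of density $w$. The blues are covered independently, blue $b$ with probability

$$P_b=1-\prod_{f\le k}\Big(1-\prod_{i\le r}Q_u^\sigma(\chi_\mu(x^{f,i}))\Big).$$

Let $\psi$ be a fixed concave, nondecreasing, Lipschitz function on $[0,1]$, and let $u$ be $\sigma$-regular. In the average of $\psi(P_b)$ over the blues at $u$, invariance lets us replace the inner factors by $[Q_u^\sigma(\sqrt\rho\,z+\sqrt{1-\rho}\,z^{f,i})]$, with independent standard Gaussians $z,z^{f,i}$. The error is at most $\zeta$.

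Given $z$, these factors are independent, with common mean $\Gamma_u(z)=U_{\sqrt\rho}[Q_u^\sigma](z)$. By Jensen's inequality, the average is therefore at most $\mathbb E_z\,\psi(1-(1-\Gamma_u(z)^r)^k)+\zeta$. Invariance also gives $\mathbb E\Gamma_u\le\mathbb EF_u+\zeta$.

Fix $t\in(0,1]$. By Markov's inequality and Lemma 2.2, the probability that $u$ is irregular or $\Gamma_u(z)>t$ is at most $\xi=(w+\zeta)/t+\zeta$. Consequently

$$\frac1n\sum_b\psi(P_b)\le(1-\xi)\,\psi\big(1-(1-t^r)^k\big)+\xi\,\psi(1)+\zeta.\tag{1}$$

For the first claim, take $t=e^{-2}k^{-1/r}$ and $\psi(y)=\ln(1+e^ry)$. Then $\xi\le8c_1$, and the right side of (1) is at most $e^{-r}+16c_1r+\zeta\le r/10$. The number $Y$ of covered blues thus satisfies $\mathbb Ee^{rY}\le e^{rn/10}$, so $\Pr[Y\ge n/3]\le e^{-rn/5}$. A union bound over at most $e^{2rnH(c_1)}$ choices of $W$ proves the claim.

If $r\ge\ln\ell$, then $p\le ek^{-1/r}$, and the second claim follows after decreasing $c_1$. Otherwise take $t=(\ell/(8rk))^{1/r}\ge p/4$ and $\psi(y)=y$. For $w\le p/16$ we have $\xi\le1/3$. Also $(1-t^r)^k\ge k^{-1/(4r)}$. By (1), all blues are covered with probability at most $\exp(-\frac n2k^{-1/(4r)})$. The number of choices of $W$ is at most $\exp(2rnp\ell)$. Finally, $2rp\ell\le\frac14k^{-1/(4r)}$, because $k^{3/(4r)}\ge e^{3\ell/(4\ln\ell)}$ exceeds any fixed power of $\ell$. A union bound finishes the proof. $\square$

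**Second construction, for $1000\ell\le B\le k$.** Here each set is shared by many blues. Put

$$d=\lfloor B/3\rfloor,\qquad\eta=\frac{12\ell}d,\qquad q=\Big\lceil\frac{3\ell}{\ln(1/(8\eta))}\Big\rceil.$$

Then $8\eta\le1/e$ and $(8\eta)^q\le k^{-3}$. Let $\alpha<\beta<\mu$ be the biases whose odds are $1/k$, $2/(k-1)$ and $32q/(k-1)$. In particular,

$$\mu=O\Big(\frac{\ell}{k\ln(1+B/\ell)}\Big).\tag{2}$$

To *raise* a string to a larger bias, we change each 0 to 1 independently with the appropriate probability. Corresponding bits then have squared correlation equal to the ratio of the odds. In either direction, conditional expectation multiplies a normalized bit by this correlation. Let $\rho_1$ and $\rho_2$ be the correlations for the steps from $\alpha$ to $\beta$ and from $\beta$ to $\mu$. Then $\rho_1\ge1/2$ and $\rho_2^2=1/(16q)$.

Create $n$ blues, $N=2n$ reds and $M=nk/d$ sets, with all the following choices independent.

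- A set has type $(u,x)$, with $u$ random and $x$ $\beta$-biased. Each of its $d$ reds is obtained by raising $x$ to a $\mu$-biased string $x'$ and drawing at $(u,x')$.
- A blue has type $(u,z)$, with $u$ random and $z$ $\alpha$-biased. It makes $k$ copies of $z$. In each coordinate where $z$ is 0, it changes one random copy to 1. For each resulting string $x$, it joins a random set of type $(u,x)$.

Each string made by a blue is distributed as $z$ raised to bias $\beta$.

**Lemma 2.4** *For large $n$, the following holds with probability at least $0.99$. In the Yes case, $W^*$ covers all but $(1-\gamma+101d\delta)n$ blues. In the No case, no $W$ of density at most $c_1$ covers $n/3$ blues.*

**Proof.** Every blue at $u$ joins a set whose string is 1 at the label of $u$. If $u$ is good, the reds of that set all lie in $W^*$ with probability at least $1-d\delta$. Markov's inequality settles the Yes case.

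In the No case, fix $W$ of density $w\le c_1$. A red drawn for a set $f$ of type $(u,x)$ misses $W$ with probability

$$m_f=1-Q_u^{\rho_2}(\chi_\beta(x)).$$

We will weight the blues so that the average weight seen by $f$ is about $m_f$. A set that is likely to lie inside $W$ then covers little weight.

Call $u$ *usable* if it is $\frac12$-regular and $\mathbb EF_u\le1/4$. Give a blue of type $(u,z)$ the weight

$$\omega(u,z)=\big[1-Q_u^{\rho_2/\rho_1}(\chi_\alpha(z))\big]$$

if $u$ is usable, and weight 0 otherwise. Note that $\rho_2/\rho_1\le1/2$. The polynomial in brackets takes values in $[0,1]$ on normalized $\mu$-biased bits. Apply invariance twice, with $\Psi$ the distance to $[0,1]$, to pass from those bits to Gaussians and then to $\alpha$-biased bits. This shows that the truncation changes the polynomial by at most $2\zeta$ in $L^1$.

There are two consequences. First, the average of $1-\omega$ over all blues is at most $5w+3\zeta$, since $u$ is unusable with probability at most $4w+\zeta$. Second, put $\omega_f=\mathbb E[\omega(u,z)\mid x]$ for a set $f$ of type $(u,x)$. At each usable $u$, the average of $|\omega_f-m_f|$ is at most $2\zeta$.

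Next we show that $m_f$ is rarely small. For usable $u$, let $g=1-[Q_u^{1/2}]$ on Gaussian space. By invariance, $g$ is within $\zeta$ of $1-Q_u^{1/2}$ in $L^1$. Hence $\mathbb Eg\ge1/2$, and $U_{2\rho_2}g$ is within $\zeta$ of $1-Q_u^{\rho_2}$ in $L^1$. Reverse hypercontractivity and Markov's inequality give

$$\Pr[U_{2\rho_2}g\le2\eta]\le(8\eta)^q\le k^{-3}.$$

Apply invariance with the function that is 1 below $\eta$, is 0 above $2\eta$, and is linear in between. The fraction of sets at $u$ with $m_f<\eta$ is then at most $k^{-3}+\zeta/\eta+\zeta$.

Call $f$ *exceptional* if its $u$ is usable and either $m_f<\eta$ or $\omega_f>m_f+\eta/4$. For small $\zeta$, at most $M/k^2$ sets are exceptional.

Let $\mathcal J$ be the family of sets with all reds in $W$, and let $Y$ be the total weight of the covered blues. Given $\mathcal J$, the variable $Y$ is a sum of independent variables in $[0,1]$. Its mean is at most $d\sum_{f\in\mathcal J}\omega_f$, because $nk/M=d$. The sets enter $\mathcal J$ independently, with probabilities at most $e^{-dm_f}$. Since $e^{y/2}\le1+2y/3$ on $[0,1]$,

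$$\mathbb Ee^{Y/2}\le\prod_f\Big(1+e^{-dm_f}\big(e^{2d\omega_f/3}-1\big)\Big).$$

A factor equals 1 if $u$ is unusable, and is at most $e^d$ if $f$ is exceptional. Every other factor is at most $1+e^{-d\eta/6}=1+k^{-2}$. So $\mathbb Ee^{Y/2}\le e^{2n/k}$.

Covering $n/3$ blues forces $Y\ge n/3-(5w+3\zeta)n\ge n/4$. This has probability at most $e^{-n/8+2n/k}$. A union bound over at most $e^{2nH(c_1)}$ choices of $W$ completes the proof. $\square$

**Proof of Theorem 2.1.** We first enforce the bounds $B$ and $k$. In both constructions, every blue lies in at least one and at most $k$ sets. The draws are independent and return each red $k/2$ times in expectation. By the Chernoff bound, a red lies in more than $k$ sets with probability at most $e^{-k/6}$.

Delete these reds. With probability $0.99$ there are at most $100e^{-k/6}N\le\frac12c_1k^{-1/2}N$ of them. Adding them to a solution of the new system gives a solution of the old one. So the lower bounds of Lemmas 2.3 and 2.4 decrease by at most half.

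Sets in the first construction have at most $r+1=B$ elements. In the second, delete every blue that lies in a set with more than $2d$ blues. A given blue is deleted with probability at most $ke^{-d/3}\le k^{-2}$. So with probability $0.99$, at most $n/100$ blues are deleted. All sets now have at most $3d\le B$ elements.

For part 1, take $\gamma=1$. In the Yes case, add to $W^*$ the reds of one set for each uncovered blue. The result has size $O(rN/k)$ in the first construction, and at most $2\mu N$ in the second. In the No case, covering all blues requires at least $c_1pN/2$ and $c_1N/2$ reds, respectively. By (2), the gaps are

$$\Omega(kp/r)\qquad\text{and}\qquad\Omega\big(k\ln(1+B/\ell)/\ell\big).$$

Each is $\Omega(\Lambda)$ in its range.

For part 2, take $\gamma=1/2$ and $\theta_-=\lfloor0.52n\rfloor$. In the Yes case, $W^*$ is feasible. An index with fn-count at most $\frac54\theta_-$ retrieves at least $0.99n-0.65n>n/3$ blues. The gap is therefore $\Omega(k^{1-1/r}/r)=\Omega(\Lambda\ell^{-1/r})$ in the first construction, and $\Omega(\Lambda)$ in the second.

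Two ranges remain. If $r>\ell$ and $B<1000\ell$, then $\Lambda=O(k/\ell)$, and the first construction with $\lfloor\ell\rfloor$ in place of $r$ gives a gap of $\Omega(k/\ell)$. If $B>k$, the second construction with $k$ in place of $B$ gives a gap of $\Omega(k)$. $\square$

### 2.3 Algorithm

The algorithm rounds a semidefinite program. It has a vector $\mathbf v_j$ for each red $j$, and a vector $\mathbf u_{b,f}$ for each blue $b$ and set $f\ni b$. It minimizes $\sum_j\|\mathbf v_j\|^2$ subject to

$$\langle\mathbf u_{b,f},\mathbf u_{b,f'}\rangle=0\quad(f\ne f'),\qquad\langle\mathbf u_{b,f},\mathbf v_j\rangle=\|\mathbf u_{b,f}\|^2\quad(j\in f),$$

$$z_b:=\sum_{f\ni b}\|\mathbf u_{b,f}\|^2\le1,\qquad\sum_b(1-z_b)\le\theta_-.$$

Its value is at most $\theta_+^*$. To see this, assign each blue retrieved by an optimal index to one set that retrieves it. Give these pairs and the false positives a common unit vector, and set all other vectors to zero.

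The rounding is shown in Fig. 1. It uses $T=C\Lambda$, for a large absolute constant $C$, and $L=\lceil D\rceil$. We choose $k_0$ after $C$. A bar denotes normalization to unit length.

```
Algorithm SDP-Indexer(S, θ₋, ε)
 1. Solve the semidefinite program.
 2. Drop each blue with z_b < ε/3. Multiply all vectors by √(3/ε).
    Put y_j = |v_j|².
 3. If k < k₀ or r > k^(1/10), let W = {j : y_j ≥ 1/k} and go to 7.
 4. Put each red j in W independently with probability
    q_j = min(1, T·y_j).
 5. Draw a matrix G with L rows and independent N(0,1) entries.
    Add to W each red with y_j > 0 and |G v_j| ≥ t_j·|v_j|,
    where t_j² = 2L + 4 ln(1/q_j).
 6. For each remaining blue that W does not cover, take a set
    containing it with the fewest reds, and add these reds to W.
 7. Output the index formed by all sets whose reds lie in W.
```

*Figure 1: The indexer. Step 4 selects reds independently. Step 5 tends to select the reds of one set together.*

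**Theorem 2.5** *Let $B\ge3$, $k\ge2$ and $0<\epsilon\le1$. Given a $(B,k)$-bounded training set and a feasible $\theta_-$, the algorithm runs in randomized polynomial time. It returns an index with fn-count at most $(1+\epsilon)\theta_-$ and expected fp-count $O(\Lambda/\epsilon)\,\theta_+^*$. In particular, for $\theta_-=0$ and $\epsilon=1$ it is an $O(\Lambda)$-approximation.*

### 2.4 Running Time and Approximation Ratio

The program and the rounding have polynomial size. As is customary, we treat the solution of the program and the Gaussian samples as exact.

After step 2, call $a_{b,f}=\|\mathbf u_{b,f}\|^2$ the *mass* of $f$ at $b$. For every remaining blue $b$ and every red $j$,

$$\sum_{f\ni b}a_{b,f}\ge1,\qquad\sum_{f\ni b,j}a_{b,f}\le y_j.\tag{3}$$

The second inequality is Bessel's. For a standard Gaussian $Z\in\mathbb R^L$, the identity $\mathbb Ee^{\|Z\|^2/4}=2^{L/2}$ gives

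$$\Pr[\|Z\|\ge t]\le2^{L/2}e^{-t^2/4}.\tag{4}$$

So step 5 selects red $j$ with probability at most $q_j$.

**Lemma 2.6** *If $k\ge k_0$ and $r\le k^{1/10}$, each remaining blue is covered after step 5 with probability at least $1-2k^{-3}$.*

**Proof.** In this range $L\le\ell$ and $T=CkpD/\ell$. Fix a blue $b$ and omit it from subscripts. Call a red *open* if $q_j<1$; all other reds are certainly selected. Let $\mathcal F$ be the family of sets containing $b$ with mass at least $1/(2k)$. Its total mass is at least $1/2$. We may assume that each of its sets has an open red. Let $q_f^*$ be the largest $q_j$ among the open reds of $f$.

*Light reds.* We mark some open reds as *light*. For these we will use the Gaussian selection.

Suppose first that $r\le\ell/6$. Sort the values $q_j$ of the open reds of $f$ as $q_{(1)}\le q_{(2)}\le\cdots$. Let $s$ be the largest index with $q_{(s)}\le e^3p(s/r)^2$, or 0 if there is none. The first $s$ reds are light. Restrict $\mathcal F$ to the value of $s$ that carries the most mass, and put $\vartheta=s/r$.

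If $r>\ell/6$, then $p\ge e^{-6}$. Declare all open reds light and put $\vartheta=1$.

In both cases $\mathcal F$ has mass at least $1/(4r)$, each set has at most $\vartheta r$ light reds, and each light red satisfies

$$h_j:=(e^6p/q_j)^{1/2}\ge1/\vartheta\ge1.\tag{5}$$

*Choosing nearly independent sets.* If $\vartheta>0$, keep each set of $\mathcal F$ independently with probability $1/(2r\ell^2)$. For a kept set $f$, sum $\langle\bar{\mathbf v}_j,\bar{\mathbf u}_{f'}\rangle^2$ over its light reds $j$ and the other kept sets $f'$. By Bessel's inequality, this sum has expectation at most $1/(2\ell^2)$. Discard $f$ if the sum exceeds $1/\ell^2$, which happens with probability at most $1/2$. Some outcome leaves mass at least $m=1/(16r^2\ell^2)$, and we fix it. If $\vartheta=0$, keep all sets and put $m=1/(4r)$.

Among the surviving sets, let $\mathcal G$ be a maximal subfamily in which no two sets share an open red. Every surviving set shares an open red with some member of $\mathcal G$. By (3),

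$$\sum_{f\in\mathcal G}q_f^*\ge Tm/r.\tag{6}$$

For a light red $j$ of $f\in\mathcal G$, write

$$\bar{\mathbf v}_j=\alpha_j\bar{\mathbf u}_f+\mathbf w_j+\mathbf w'_j,\qquad\alpha_j=\sqrt{a_f/y_j}\le1.$$

Here $\mathbf w_j$ is orthogonal to all $\mathbf u_{f'}$ with $f'\in\mathcal G$, and $\mathbf w'_j$ lies in the span of those with $f'\ne f$. By construction $\|\mathbf w'_j\|\le1/\ell$. By (4), all these reds have $\|G\mathbf w'_j\|\le1$, except with probability $kr2^{L/2}e^{-\ell^2/4}\le k^{-3}$.

Condition on all the vectors $G\mathbf w_j$. The vectors $Z_f=G\bar{\mathbf u}_f$, for $f\in\mathcal G$, remain independent standard Gaussians. Say that a light red of $f$ is *missed* if $\|\alpha_jZ_f+G\mathbf w_j\|<t_j+1$. Let $E_f$ be the event that step 4 selects every open red of $f$ that is missed or not light.

The events $E_f$ are conditionally independent. Outside the exceptional event above, each of them implies that $b$ is covered. It therefore suffices to show that $\sum_f\Pr[E_f]\ge3\ell$ under every such conditioning.

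*The probability for one set.* We claim that

$$\Pr[E_f]\ge e^{-0.3\vartheta\ell}\prod_{j\in f\text{ open, not light}}q_j.\tag{7}$$

This is immediate for $\vartheta=0$. Otherwise, consider the ball about the origin of $\mathbb R^L$ with radius $\varrho=\sqrt{\vartheta\ell/2}$. For a light red, $a_f\ge1/(2k)$ and (5) give

$$\alpha_j^2\varrho^2\ge\frac{T\vartheta\ell}{4kq_j}=\frac{CD\vartheta h_j^2}{4e^6}\ge\frac{CDh_j}{4e^6}.$$

In particular $\varrho^2\ge2L$, so the ball contains a cube of side $\sqrt{2\pi}$. On the ball, the Gaussian density is thus at least $e^{-\varrho^2/2}=e^{-\vartheta\ell/4}$ times the uniform density. We also have

$$\ln(1/q_j)\le D+2\ln h_j\le4Dh_j^{1/4},\qquad(t_j+1)^2\le42Dh_j^{1/4}.$$

Put $\lambda=168e^6/C<1$. Red $j$ is missed only when $Z_f$ lies in a certain ball of radius $(t_j+1)/\alpha_j$. If $Z_f$ is uniform in the ball of radius $\varrho$, comparing volumes bounds the probability of this by

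$$\Big(\frac{t_j+1}{\alpha_j\varrho}\Big)^L\le\lambda^{D/2}h_j^{-3/8}.$$

This bound holds for every value of $G\mathbf w_j$, which is why step 5 tests a norm. For $C$ large enough, under the uniform distribution,

$$\mathbb E\sum_{j\text{ missed}}\ln(1/q_j)\le\vartheta r\cdot4D\lambda^{D/2}\le\frac{\vartheta re^{-D}}{20}\le\frac{\vartheta\ell}{20}.$$

By Jensen's inequality, step 4 then selects all missed reds with probability at least $e^{-\vartheta\ell/20}$. Multiplying by the density factor $e^{-\vartheta\ell/4}$ proves (7).

*Summing over the sets.* If $r>\ell/6$, the product in (7) is empty and $T\ge k/\ell$. By (6),

$$\sum_f\Pr[E_f]\ge\frac{k^{0.7}}{16r^3\ell^3}\ge3\ell.$$

Now let $r\le\ell/6$. For large $k$ we have $p\le e^{-0.9\ell/r}$, so $e^3p\le1$. The product in (7) is at least $q_f^*(e^3p)^{r-1-s}e^{-2r}$. If the product is empty, this follows from $q_f^*\le e^3p$. Otherwise its largest factor is $q_f^*$, and for the other factors we use $q_{(i)}>e^3p(i/r)^2$ and $r!/r^r\ge e^{-r}$.

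Combine this with (6) and the inequalities $Tp^{r-1}=CD\ge C\ell/r$, $p^{-s}\ge e^{0.9\vartheta\ell}$ and $3s\le\vartheta\ell/2$. We obtain

$$\sum_f\Pr[E_f]\ge\frac{C\ell m}{r^2}\,e^{r-3+0.1\vartheta\ell}.$$

If $s=0$, then $m=1/(4r)$, and the right side is at least $3\ell$ for large $C$. If $s\ge1$, then $r+0.1\vartheta\ell\ge r+0.1\ell/r\ge0.6\sqrt\ell$, while $m/r^2\ge\ell^{-6}$. The right side is again at least $3\ell$ for large $k$. $\square$

**Proof of Theorem 2.5.** Each dropped blue contributes more than $1-\epsilon/3$ to $\sum_b(1-z_b)$. Hence at most $(1+\epsilon)\theta_-$ blues are dropped. After scaling, $\sum_jy_j\le3\theta_+^*/\epsilon$.

Suppose that step 3 applies. By (3), each remaining blue has a set of mass at least $1/k$, and all reds of that set are selected. Moreover $|W|\le k\sum_jy_j$, and $\Lambda=\Omega(k)$ in this range.

Otherwise, steps 4 and 5 select at most $2T\sum_jy_j$ reds in expectation, and step 6 ensures that all remaining blues are covered. Let $r_f$ be the number of reds in $f$. By (3), step 6 spends at most $\sum_fa_{b,f}r_f$ on blue $b$. Each red shares a set with at most $kB$ blues, so these quantities sum to at most $kB\sum_jy_j$. By Lemma 2.6, the expected cost of step 6 is at most $2k^{-2}B\sum_jy_j\le\sum_jy_j$. The expected fp-count is therefore $O(\Lambda/\epsilon)\,\theta_+^*$. $\square$

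## 3 Related Work

The bounds of [MGKS07] come from the hardness of Set Cover with bounded set size [Tre01] or bounded frequency [DGKR03]. Stronger bounds are known when one parameter is unrestricted. Red-Blue Set Cover is NP-hard to approximate within $2^{\log^{1-\epsilon}m}$, where $m$ is the number of sets, even if every set has three elements [CDKM00, DS04]. The frequency $k$ is unbounded in those instances. When $B$ is unrestricted, the Unique Games Theorem and [KR08] give hardness $k-\epsilon$. Chlamtáč, Makarychev and Vakilian [CMV23] give an $\tilde O(m^{1/3})$-approximation for general instances. We know of no earlier result that determines the joint dependence on $B$ and $k$.

The closest work concerns the parameters of Label Cover and of constraint satisfaction problems. Manurangsi [Man19] obtains an almost optimal trade-off between degree and gap for Min-Rep, and suggests studying degree and alphabet size together. Minzer and Zheng [MZ25] obtain a nearly optimal trade-off between soundness and alphabet size $R$ for each fixed arity. Their construction may well yield the exponent $1-1/r$ for fixed $B$, but its soundness loses a factor $R^\epsilon$. Our bounds also determine the logarithmic factors and are uniform in $B$.

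Several of our tools are borrowed. Austrin and Håstad [AH13] showed that distributions with equal nonnegative pairwise correlations give Unique Games hardness for constraints without negations. Our first construction applies their principle to a distribution designed to have very small marginals. Random sampling to reduce degrees appears in [Tre01, AKS11]. Independent rounding was used for Min-Rep in [CHK11], and Gaussian threshold rounding in [KMS98, CMM06]. The last of these also uses orthogonal vectors to obtain independent Gaussians. The ingredients specific to this paper are the matrix distribution, the weighting of blues in Lemma 2.4, and the combination of independent selection with a norm test in Lemma 2.6.

## 4 Summary

We gave a randomized $O(\Lambda)$-approximation for learning an index without false negatives on $(B,k)$-bounded data, for $B\ge3$. Given the Unique Games Theorem and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, this ratio is optimal up to an absolute constant. For a positive false negative budget, our algorithm may exceed the budget by a factor $1+\epsilon$, and we have not determined the ratio when such a budget must be met exactly. Deterministic reductions and the leading constants also remain open.
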